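# When the Matrix Mechanism Suffices: Subpolynomial Error for Predicate Counting Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The matrix mechanism answers a workload by adding independent Laplace noise to a fixed set of strategy queries and applying least squares. Its authors asked when strategies of this kind can match the lower bounds that hold for all differentially private mechanisms. We answer this question for subpolynomial error.

Consider any class of predicates, and measure mean squared error in the worst case over queries and over domains of size $n$. We prove that if any private mechanism has error $n^{o(1)}$, then so does the matrix mechanism. The competing mechanism may be nonlinear, data dependent and only approximately private. Polylogarithmic error for the competitor gives error $\exp(O(\sqrt{\log n}\,\log\log n))$ for the matrix mechanism. For a fixed class, the strategy can be found in time polynomial in $n$.

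The proof is a structure theorem: a 0/1 matrix of bounded VC dimension and subpolynomial factorization norm is a product of two sparse integer matrices. This also gives a converse to Larsen's lower bound for dynamic range counting. Every class of discrepancy $n^{o(1)}$ has a linear data structure whose updates and queries touch $n^{o(1)}$ counters.

## 1. Introduction

Differential privacy [8] requires that query answers be noisy, and the amount of noise depends on how the queries are asked. Li, Hay, Rastogi, Miklau and McGregor [18] made this choice explicit in the *matrix mechanism*. A workload is not submitted directly. A second set of queries, the *strategy*, is answered with Laplace noise, and the workload answers are reconstructed linearly. The hierarchical [15] and wavelet [24] strategies reduce the error of range queries on $n$ points from linear to polylogarithmic in $n$.

Both strategies work for the same reason. Each record affects few strategy queries, and each workload query is a short combination of strategy queries. Such structure is evident for ranges, but there is no evident reason why every workload that admits low error should have it. Gaussian noise, for example, can exploit factorizations in which every record affects every strategy query by a tiny amount.

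Li et al. closed their paper by asking when the best strategies in their framework match the lower bounds for differential privacy. Later work found nearly optimal mechanisms by changing the noise distribution [9, 13, 22]. Those results do not apply to the original mechanism, whose error is governed by $L_1$ sensitivity. For queries with real coefficients no such result can hold: the optimal error can be constant while every strategy has polynomial error (Section 6.3).

We show that predicate queries behave differently. **If a class of predicates can be answered with error $n^{o(1)}$ on all domains of size $n$ by any private mechanism, then the matrix mechanism also answers it with error $n^{o(1)}$.** The strategy has the same form as the hierarchical one. It consists of counting queries, each record affects $n^{o(1)}$ of them, and each predicate is a signed sum of $n^{o(1)}$ of them. No geometric or algebraic structure is assumed.

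The result follows from a bound for individual workloads of bounded VC dimension. Low error forces a small factorization norm. A spectral argument turns this analytic fact into a cover of the workload by sets that overlap very little. We then replace these sets by Boolean combinations of few workload queries, and remove the remaining overlaps exactly with an interpolation lemma. Each set of the cover becomes a smaller instance of the same problem.

The result has limits. It does not show that polylogarithmic error is preserved, and its constants grow quickly with the VC dimension. It also gives no constant approximation ratio, and Section 6.3 shows that none exists against our benchmark.

Section 2 gives background and Section 3 states the structure theorem. Section 4 constructs the covers, and Section 5 builds the strategy from them. Section 6 derives the consequences for privacy and data structures. Related work is discussed in Section 7.

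## 2. Background

We write $\|Z\|$, $\|Z\|_F$ and $\|Z\|_*$ for the operator, Frobenius and trace norms. For a set $B$ of columns, $Z_B$ is $Z$ with all other columns set to zero. A matrix $Z$ is *supported on* a 0/1 matrix $S$ if it vanishes wherever $S$ does.

### 2.1 Workloads and mechanisms

A database is a vector $x$ of counts over a domain of $n\ge2$ points. Two databases are neighbors if $\|x-x'\|_1=1$. A mechanism $\mathcal K$ is $(\epsilon,\delta)$-differentially private if
$$\Pr[\mathcal K(x)\in O]\le e^\epsilon\Pr[\mathcal K(x')\in O]+\delta$$
for all neighbors $x,x'$ and events $O$.

A *predicate workload* is a matrix $W\in\{0,1\}^{m\times n}$. We identify a row with a subset of the domain, a set with its indicator function, and a family of sets with its matrix. The restriction of a family $\mathcal S$ to a set $U$ is $\mathcal S|_U=\{S\cap U:S\in\mathcal S\}$.

**Proposition 1 (Matrix mechanism [18]).** *Let $A$ have full column rank, and let $\Delta_A$ be the largest $L_1$ norm of a column of $A$. Let $b$ consist of independent Laplace variables of scale 1. Releasing $Wx+(\Delta_A/\epsilon)WA^+b$ is $(\epsilon,0)$-differentially private, and the mean squared error of a query $w$ is*
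$$\mathrm{Error}_A(w)=\frac{2\Delta_A^2}{\epsilon^2}\,w(A^tA)^{-1}w^t=\frac{2\Delta_A^2}{\epsilon^2}\min\{\|r\|_2^2: rA=w\}.$$

The maximum and the sum over the rows of $W$ are $\mathrm{MaxError}_A(W)$ and $\mathrm{TotalError}_A(W)$. We compare them with a permissive benchmark.

**Definition 2.1 (Optimal error).** $\mathrm{Opt}(W)$ is the infimum, over all $(1,\frac12)$-differentially private mechanisms $\mathcal K$, of
$$\max_{x\in\{0,1\}^n}\ \max_{w\in W}\ \mathbb E\,(\mathcal K(x)_w-wx)^2.$$

### 2.2 The factorization norm

The norm $\gamma_2(W)$ is the minimum, over factorizations $W=RA$, of the largest $L_2$ norm of a row of $R$ times the largest $L_2$ norm of a column of $A$. We use the following standard properties [17, 20]. The norm does not increase when rows or columns are deleted or repeated. It is submultiplicative under entrywise products. Finally,
$$\gamma_2(W)=\max_{\|u\|_2=\|v\|_2=1}\|\mathrm{diag}(u)\,W\,\mathrm{diag}(v)\|_*.\tag{1}$$

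Factorization norms are known to bound private error from below up to logarithmic factors [9, 21, 22]. Appendix A proves the form we need.

**Proposition 2 (Lower bound).** $\gamma_2(W)^2\le16(1+\ln n)\,\mathrm{Opt}(W)$.

### 2.3 VC dimension

A family *shatters* $U$ if its restriction to $U$ contains every subset of $U$. Its VC dimension is the largest size of a shattered set. Suppose a family on $N$ points has VC dimension at most $d$, where $d\ge1$, and put $D=2^{d+1}$. The following facts are standard [2, 14, 19].

- **(V1)** The family has at most $(N+1)^d$ distinct members. Any $k$ members divide the domain into at most $(k+1)^D$ *cells*, meaning classes of points with the same membership pattern. For any $D+1$ members, some membership pattern does not occur.
- **(V2)** The Boolean combinations of at most $r$ members form a family whose VC dimension is bounded in terms of $d$ and $r$.
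- **(V3)** For $0<\eta\le1$, a subfamily whose members pairwise differ in at least $\eta N$ points has size at most $e(d+1)(2e/\eta)^d\le(2/\eta)^{5d}$.

Constants in $O(\cdot)$ may depend on the bound $d$ on the VC dimension.

**Lemma 1 (Coarsening).** *For every $d$ there are $c\in(0,\frac12]$ and $N_0$ with the following property. Every family $\mathcal S$ of VC dimension at most $d$ on $N\ge N_0$ points has a map $\pi:\mathcal S\to\mathcal S$ such that $|S\,\triangle\,\pi(S)|\le N^{1-c}$ for all $S$, and the image of $\pi$ divides the domain into at most $\sqrt N$ cells.*

*Proof.* Take $c=1/(20dD)$ and a maximal subfamily with pairwise distances at least $N^{1-c}$. Map each set to a nearest member of this subfamily. By (V3) and (V1), there are at most $((2N^c)^{5d}+1)^D=O(N^{1/4})$ cells. ∎

## 3. Sparse Strategies

The following definition isolates the structure that makes the hierarchical strategy accurate.

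**Definition 3.1 (Decomposition).** A *$T$-decomposition* of $W$ is a factorization $W=RA$ in which $A$ is a 0/1 matrix with at most $T$ ones per column, and $R$ is an integer matrix whose rows have $L_1$ norm at most $T$.

**Example 1.** The identity strategy gives every predicate workload an $n$-decomposition. The dyadic intervals give an $O(\log n)$-decomposition of the workload of all intervals.

**Proposition 3 (Error of a decomposition).** *If $W$ has a $T$-decomposition with $T\ge1$, then some strategy $A'$ has $\mathrm{MaxError}_{A'}(W)\le8T^4/\epsilon^2$.*

*Proof.* Append the identity to $A$. The result has full column rank and sensitivity at most $2T$. Each query is a combination of its rows with a coefficient vector of $L_2$ norm at most $T$. Apply Proposition 1. ∎

A $T$-decomposition also shows that $\gamma_2(W)\le T^{3/2}$. Our main theorem goes in the other direction. For $\gamma\ge1$ define
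$$\Lambda(n,\gamma)=\ln(2\gamma)\,\ln\!\Big(2+\frac{\ln n}{\ln(2\gamma)}\Big).$$
This function is increasing in both arguments and is at least $(\ln2)^2$. It satisfies $\ln\ln n\le O(\Lambda(n,\gamma))$. For constant $C$ we have $\Lambda(n,(2\gamma)^C)=O(\Lambda(n,\gamma))$. If $\gamma=n^{o(1)}$, then $\Lambda(n,\gamma)=o(\ln n)$.

**Theorem 1 (Structure of low-norm workloads).** *For every $d$ there is a constant $C_d$ such that the following holds. Let $W$ be a predicate workload on $n$ points with VC dimension at most $d$, and let $\gamma\ge\max(1,\gamma_2(W))$. Then $W$ has a $T$-decomposition with*
$$T\le\exp\Big(C_d\sqrt{\Lambda(n,\gamma)\ln n}\Big).$$
*For fixed $d$, it can be computed in time polynomial in the size of $W$.*

In particular, for fixed $d$, $\gamma_2(W)=n^{o(1)}$ implies $T=n^{o(1)}$. The next two sections prove the bound. The running time is checked in Appendix D.

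## 4. The Analysis of Low-Norm Workloads

We show that a family of small norm has a cover with little overlap, made of sets that have short descriptions in terms of the family itself. Throughout this section $\gamma\ge1$ and $N\ge2$.

### 4.1 Localizing the operator norm

The first lemma concerns families of small sets. Its proof, in Appendix B, adapts the trace argument of Arora, Barak and Steurer [1].

**Lemma 2 (Localization to few columns).** *Let $0<c\le1$, and let $N$ be sufficiently large in terms of $c$. Let $S$ be a 0/1 matrix with $N$ columns, at most $N^{1-c}$ ones per row, and $\gamma_2(S)\le\gamma$. For every nonnegative $Z$ supported on $S$, there is a set $B$ of at most $N^{1-c/8}$ columns with*
$$\|Z_B\|\ge\tfrac12(4\gamma)^{-12/c}\|Z\|.$$

Alternating this lemma with coarsening localizes the norm to a single member of the family.

**Lemma 3 (Localization to one query).** *Let $S$ be a 0/1 matrix with $N$ columns, rows $S_i$, VC dimension at most $d$, and $\gamma_2(S)\le\gamma$. Every nonnegative $Z$ supported on $S$ satisfies*
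$$\|Z\|\le e^{O(\Lambda(N,\gamma))}\max_i\|Z_{S_i}\|.$$

*Proof.* Fix $d$ and $\gamma$. Let $\mu(N)\ge1$ be the least factor that works for all such matrices with at most $N$ columns, with repeated rows allowed. Every nonzero column of $Z$ lies in some $S_i$, so $\mu(N)\le\sqrt N$.

Let $N$ be large, put $\theta=\max_i\|Z_{S_i}\|$, and take $\pi$ and $c$ from Lemma 1. Let $S^\pi$ have rows $\pi(S_i)$. Write $Z=Z'+Z''$, where $Z'$ keeps the entries $(i,y)$ with $y\in\pi(S_i)$. We will use the fact that the operator norm is monotone in the entries of a nonnegative matrix.

To bound $Z'$, let $v$ be a nonnegative top right singular vector of $Z'$. Restrict $v$ to each cell of $S^\pi$, and normalize the nonzero restrictions to form the orthonormal columns of a matrix $V$. Then $\|Z'V\|=\|Z'\|$.

The matrix $Z'V$ is nonnegative and has at most $\sqrt N$ columns. It is supported on the submatrix of $S^\pi$ that has one column from each cell used. Its restriction to the cells inside $\pi(S_i)$ has norm at most $\|Z'_{\pi(S_i)}\|\le\theta$. Hence $\|Z'\|\le\mu(\sqrt N)\theta$.

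The matrix $Z''$ is supported on the entrywise square of $S-S^\pi$. That is a 0/1 matrix with at most $N^{1-c}$ ones per row and factorization norm at most $4\gamma^2$. Lemma 2 gives a set $B$ of at most $N^{1-c/8}$ columns with
$$\|Z''\|\le(2\gamma)^{O(1)}\|Z_B\|\le(2\gamma)^{O(1)}\mu(N^{1-c/8})\,\theta.$$

Adding the two bounds gives
$$\mu(N)\le(2\gamma)^{O(1)}\mu(N^{1-c/8}).$$
For bounded $N$ this follows from $\mu(N)\le\sqrt N$. After $O(\ln(2+\ln N/\ln(2\gamma)))$ iterations the argument of $\mu$ is at most $2\gamma$, and the same trivial bound finishes the proof. ∎

### 4.2 Covering by rectangles

An *incidence* of a family $\mathcal S$ is a pair $(S,y)$ with $y\in S\in\mathcal S$. We cover the incidences by iterative reweighting, in the style of [7].

**Lemma 4 (Rectangle cover).** *Let $\mathcal S$ be a family of distinct sets on $N$ points, with VC dimension at most $d$ and $\gamma_2(\mathcal S)\le\gamma$. For some $M=e^{O(\Lambda(N,\gamma))}$, its incidences can be covered by rectangles $\mathcal A_i\times B_i$ such that:*

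1. *each $B_i$ is contained in some $S_i\in\mathcal S$;*
2. *each member of $\mathcal S$ belongs to at most $M$ of the $\mathcal A_i$;*
3. *each point belongs to at most $M$ of the $B_i$.*

The rectangles may also contain pairs that are not incidences.

*Proof.* We choose rectangles one at a time. Give each set and each point the weight $2^j$, where $j$ is the number of chosen rectangles that use it. Let $\Psi$ be the total weight, and let $\omega$ be the weights divided by $\Psi$. Let $\lambda$ be the uniform distribution on the incidences not yet covered. With $\mu$ the factor in Lemma 3, we claim that some rectangle with property 1 satisfies
$$\lambda(\mathcal A\times B)>\frac{\omega(\mathcal A)+\omega(B)}{10\mu^2}.\tag2$$

Define
$$a_S=\omega(S)+\sum_y\lambda(S,y),\qquad b_y=\omega(y)+\sum_S\lambda(S,y),\qquad Z(S,y)=\frac{\lambda(S,y)}{\sqrt{a_Sb_y}}.$$
We have $\sum a_S+\sum b_y=3$ and $\sqrt a^{\,t}Z\sqrt b=1$, so $\|Z\|\ge2/3$. Apply Lemma 3 and rescale the nonnegative singular vectors of the localized matrix. This gives $f,g\ge0$, with $g$ supported in one member of $\mathcal S$, such that
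$$\sum_S a_Sf_S^2=\sum_y b_yg_y^2=1,\qquad \mathbb E_\lambda[f_Sg_y]\ge\frac2{3\mu}.$$
Since $\mathbb E_\lambda\max(f_S^2,g_y^2)\le2$, Cauchy–Schwarz gives $\mathbb E_\lambda\min(f_S^2,g_y^2)\ge2/(9\mu^2)$.

Put $\mathcal A_t=\{S:f_S^2>t\}$ and $B_t=\{y:g_y^2>t\}$. Then
$$\int_0^\infty\lambda(\mathcal A_t\times B_t)\,dt\ge\frac2{9\mu^2},\qquad\int_0^\infty(\omega(\mathcal A_t)+\omega(B_t))\,dt\le2.$$
So some $t$ satisfies (2).

Choose such rectangles until all incidences are covered. If step $i$ covers a fraction $\lambda_i>0$ of the remaining incidences, it multiplies $\Psi$ by at most $\exp(10\mu^2\lambda_i)$. Comparison with the harmonic series gives $\sum_i\lambda_i\le1+\ln(|\mathcal S|N)$.

Initially $\Psi=|\mathcal S|+N$, and $|\mathcal S|\le(N+1)^d$. At the end, therefore, $\log_2\Psi=O(\mu^2\ln N)$. This bounds the number of uses of every set and every point. ∎

### 4.3 Covers with short descriptions

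The sets $B_i$ are level sets of singular vectors, so we have no control over the patterns in which they intersect. We next replace them by Boolean combinations of few members of $\mathcal S$.

**Example 2.** Let $\mathcal S$ consist of the sets $\{0,i\}$ for $1\le i<N$. A cover by members of $\mathcal S$ must use all of them, so the point $0$ is covered $N-1$ times. If we keep $\{0,1\}$ and subtract it from the other sets, we get a cover with no overlap. The next proof performs this kind of subtraction at several scales.

**Proposition 4 (Describable cover).** *Let $\mathcal S$ be as in Lemma 4, and put $\Lambda=\Lambda(N,\gamma)$. There are a family $\mathcal F$ and a number $2\le K\le\exp(O(\Lambda+\sqrt{\Lambda\ln N}))$ such that:*

1. *each point lies in at most $K$ members of $\mathcal F$;*
2. *each member of $\mathcal S$ is covered by at most $K$ members of $\mathcal F$;*
3. *each member of $\mathcal F$ is contained in a member of $\mathcal S$ and is a Boolean combination of at most $K$ members of $\mathcal S$.*

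*Proof.* Put $X=\exp(\sqrt{\Lambda\ln N})$. Take the cover of Lemma 4, and call rectangle $i$ *large* if $|\mathcal A_i|\ge MX$. Let $\mathcal S'$ consist of the sets $S_i$ attached to large rectangles. Since $\sum_i|\mathcal A_i|\le M|\mathcal S|$, we have $|\mathcal S'|\le|\mathcal S|/X$.

For $S\in\mathcal S$ define a list and a residual:
$$L(S)=\{S_i: i\text{ is large and }S\in\mathcal A_i\},\qquad \mathrm{res}(S)=S\setminus\bigcup L(S).$$
Each list has at most $M$ members. If $y\in\mathrm{res}(S)$, then no rectangle covering $(S,y)$ is large. The point $y$ belongs to at most $M$ rectangles, so it lies in at most $M^2X$ residuals.

Repeat the construction on $\mathcal S'$, and continue in this way. The same $M$ works for every subfamily of $\mathcal S$. The family is empty after
$$s=1+\lfloor\ln|\mathcal S|/\ln X\rfloor=O\big(1+\sqrt{\ln N/\Lambda}\big)$$
rounds. Let $\mathcal F$ contain the residuals from all rounds.

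Each point lies in at most $sM^2X$ members of $\mathcal F$. Each set is covered by its own residual together with the covers of the sets in its list, and hence by at most $(M+1)^s$ members of $\mathcal F$. Each residual lies in a member of $\mathcal S$ and is a Boolean combination of at most $M+1$ members. All three quantities are within the stated bound. ∎

## 5. Constructing the Strategy

A strategy must reproduce each query exactly, so points that are covered several times must be counted once. Inclusion–exclusion over $K$ sets can cost $2^K$, which is far too much. We show that the cost is polynomial when the sets have short descriptions in a family of bounded VC dimension.

### 5.1 Interpolation with small coefficients

It is classical that low-degree monomials span all functions on a class of bounded VC dimension [23]. That fact alone gives no bound on the coefficients, and the error of a strategy depends on them.

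**Proposition 5 (Interpolation).** *Let $z_1,\dots,z_k$, with $k\ge1$, belong to a family of VC dimension at most $d$, and put $D=2^{d+1}$. Let $f$ take values in $\{0,\pm1\}$ and be constant on each cell of $z_1,\dots,z_k$. Then*
$$f=\sum_{|I|\le D}c_I\prod_{i\in I}z_i$$
*for integers $c_I$ with $\sum_I|c_I|\le(k+1)^{O(1)}$.*

*Proof.* Call an expression of this form a polynomial, and call $\sum|c_I|$ its weight.

By (V1), any $D+1$ of the sets miss a pattern. The corresponding product of factors $z_i$ and $1-z_i$ vanishes identically. Expanding it writes the monomial of degree $D+1$ as a signed sum of fewer than $\kappa=2^{D+1}$ monomials of lower degree. So multiplying a polynomial by $z_i$ increases its weight by a factor of at most $\kappa$. Multiplying by $1-z_i$ increases it by a factor of at most $2\kappa$.

Contract each cell to a point. At most $(k+1)^D$ points remain, and the $z_i$ separate them. Since $f$ is a difference of two 0/1 functions, it suffices to prove the following for some $\beta=\beta(d)$.

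*Claim. On any set $U$ of $P\ge1$ points, every function $f:U\to\{0,1\}$ agrees with a polynomial of weight at most $P^\beta$.*

We use induction on $P$. For $P=1$ a constant suffices. For $P\ge2$, restrict each $z_i$ to $U$, and complement it if necessary so that it has at most $P/2$ points. By (V2), these sets together with $\emptyset$ form a family of bounded VC dimension.

List the distinct members of this family as $\ell_0=\emptyset,\ell_1,\ell_2,\dots$, each time taking a set whose distance to the nearest listed set is largest. For $j\ge1$, let $U_j$ be the symmetric difference of $\ell_j$ and a nearest predecessor. Then $1\le|U_j|\le|\ell_j|\le P/2$. The sets $\ell_0,\dots,\ell_j$ have pairwise distances at least $|U_j|$. By (V3) there is $h=h(d)$ with
$$|U_j|/P\le\min\big(\tfrac12,\,2j^{-1/h}\big).\tag3$$

A point outside all the $U_j$ lies in no $\ell_j$, so there is at most one such point. Let $a$ be the value of $f$ there, or $a=0$ if there is none. Define $f_j:U_j\to\{0,1\}$ to be $|f-a|$ on $U_j\setminus\bigcup_{i<j}U_i$ and zero on the rest of $U_j$. By induction, $f_j$ agrees on $U_j$ with a polynomial $p_j$ of weight at most $|U_j|^\beta$. On $U$ we have
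$$f=a+(1-2a)\sum_{j\ge1}\mathbf 1_{U_j}\,p_j.$$

On $U$, each $\mathbf 1_{U_j}$ equals $\ell+\ell'-2\ell\ell'$, where $\ell$ and $\ell'$ are of the form $0$, $z_i$ or $1-z_i$. Multiplication by this expression increases weight by a factor of at most $12\kappa^2$. By (3), the total weight is at most
$$1+12\kappa^2P^\beta\sum_{j\ge1}\min\big(\tfrac12,\,2j^{-1/h}\big)^\beta.$$
The series converges for $\beta>h$ and tends to zero as $\beta\to\infty$. Fix $\beta\ge1$ so that it is at most $1/(24\kappa^2)$. The weight is then at most $1+P^\beta/2\le P^\beta$. ∎

### 5.2 The recursion

Interpolation introduces intersections of workload queries. We include these from the start. The family of queries then stays the same at every level of the recursion, and so its VC dimension does not grow.

*Proof of Theorem 1.* Let $\mathcal Q$ consist of all intersections of at most $D=2^{d+1}$ rows of $W$, including the whole domain. Its VC dimension is bounded by (V2). Adjoining an all-ones row to $W$ and taking entrywise products shows that $\gamma_2(\mathcal Q)\le(2\gamma)^D$.

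Put $\Lambda=\Lambda(n,\gamma)$. Let $T(N)\ge1$ be least such that $\mathcal Q|_U$ has a $T(N)$-decomposition whenever $|U|\le N$. We prove by induction that, for a constant $C$ depending only on $d$,
$$\ln T(N)\le C\sqrt{\Lambda\ln N}\qquad(1\le N\le n).\tag4$$
If $N$ is bounded or $\ln N\le\Lambda$, this follows from $T(N)\le N$.

Otherwise let $|U|=N$, and apply Lemma 1 to $\mathcal Q|_U$ to obtain $\pi$ and $c$. Split each $Q\in\mathcal Q|_U$ as
$$Q=\pi(Q)+(Q-\pi(Q)).$$

*The coarse part.* Choose one point from each of the at most $\sqrt N$ cells of the image of $\pi$. Take a $T(\sqrt N)$-decomposition of $\mathcal Q$ restricted to these points. In every strategy query, replace each chosen point by its cell. Since each $\pi(Q)$ is a union of cells, this gives a $T(\sqrt N)$-decomposition of the image of $\pi$.

*The differences.* The family $\mathcal S=\{Q\,\triangle\,\pi(Q):Q\in\mathcal Q|_U\}$ has bounded VC dimension and factorization norm at most $4(2\gamma)^{2D}$. Its members have at most $N^{1-c}$ points. Since $\Lambda<\ln N$, Proposition 4 gives a cover $\mathcal F$ with
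$$\ln K=O(\sqrt{\Lambda\ln N}).$$
Each $F\in\mathcal F$ has at most $N^{1-c}$ points. For each $F$, add to the strategy the queries of a $T(N^{1-c})$-decomposition of $\mathcal Q|_F$, extended by zero outside $F$. Including the coarse part, each point now lies in at most $(K+1)T(N^{1-c})$ strategy queries.

*Reconstruction.* Fix $Q$, and let $F_1,\dots,F_r\in\mathcal F$ cover $Q\,\triangle\,\pi(Q)$, with $r\le K$. Let $f_i$ equal $Q-\pi(Q)$ on $F_i\setminus\bigcup_{j<i}F_j$ and zero elsewhere. Then $Q-\pi(Q)=\sum_if_i$.

Each member of $\mathcal S$ is determined by at most $2D$ rows of $W|_U$. So $f_i$ is determined by at most $2D(K^2+1)$ such rows. Proposition 5, applied to $W|_U$, writes $f_i$ as an integer combination of members of $\mathcal Q|_U$ with weight $K^{O(1)}$.

Multiply this identity by $\mathbf 1_{F_i}$. The left side is unchanged, and the right side becomes a combination of members of $\mathcal Q|_{F_i}$. The strategy already decomposes these. Summing over $i$ and adding the coarse part writes $Q$ as an integer combination of strategy queries with weight at most $K^{O(1)}T(N^{1-c})$.

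We have shown that
$$\ln T(N)\le C'\sqrt{\Lambda\ln N}+\ln T(N^{1-c}),$$
where $C'$ and $c$ depend only on $d$. This gives (4) once $C\ge C'/(1-\sqrt{1-c})$. The theorem follows because every row of $W$ belongs to $\mathcal Q$. ∎

## 6. Applications

### 6.1 Comparison with all private mechanisms

We first state the consequence for a single workload.

**Theorem 2 (Error of the constructed strategy).** *Let $W$ be a predicate workload on $n$ points with VC dimension at most $d$, and put $\gamma=4\sqrt{(1+\ln n)(1+\mathrm{Opt}(W))}$. For fixed $d$, one can compute in polynomial time a strategy $A$ of counting queries such that, for every $\epsilon>0$,*
$$\mathrm{MaxError}_A(W)\le\epsilon^{-2}\exp\Big(O\big(\sqrt{\Lambda(n,\gamma)\ln n}\big)\Big).$$
*For fixed $d$, fixed $\alpha>0$ and large $n$, this gives the following bounds.*

| $\mathrm{Opt}(W)$ at most | $\epsilon^2\,\mathrm{MaxError}_A(W)$ at most |
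|---|---|
| $(\log n)^{O(1)}$ | $\exp(O(\sqrt{\log n}\,\log\log n))$ |
| $n^{o(1)}$ | $n^{o(1)}$ |
| $n^\alpha$ | $n^{O(\sqrt{\alpha\ln(2+1/\alpha)})}$ |

*Proof.* Proposition 2 gives $\gamma_2(W)\le\gamma$. Apply Theorem 1 and Proposition 3. In the three rows of the table, $\Lambda(n,\gamma)$ is respectively $O((\ln\ln n)^2)$, $o(\ln n)$, and at most $\alpha\ln(2+1/\alpha)\ln n$. ∎

### 6.2 Classes of predicates

For a class of predicates, the assumption on VC dimension can be dropped. Let $\mathcal P$ be any family of subsets of any universe. Call a quantity *subpolynomial for $\mathcal P$* if its maximum over the workloads $\mathcal P|_U$ with $|U|\le n$ is at most $n^{o(1)}$. The discrepancy of $W$ is $\min_{\chi\in\{\pm1\}^n}\|W\chi\|_\infty$.

**Theorem 3 (Equivalence).** *For every class $\mathcal P$ of predicates, if one of the following quantities is subpolynomial, then all of them are:*

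1. *the optimal error $\mathrm{Opt}$;*
2. *the optimal $\mathrm{MaxError}$ of the matrix mechanism at $\epsilon=1$;*
3. *the least $T$ for which there is a $T$-decomposition;*
4. *the factorization norm $\gamma_2$;*
5. *the discrepancy.*

*Proof.* Suppose $\mathcal P$ shatters $k$ points, where $k$ is a power of two. On these points its discrepancy is at least $k/2$. Its restriction also contains the rows of $(J+H)/2$, where $J$ is the all-ones matrix and $H$ is a Hadamard matrix. By (1), its factorization norm is at least $(\sqrt k-1)/2$. So each of conditions 4 and 5 forces finite VC dimension.

Theorem 1 now gives $4\Rightarrow3$, and Proposition 3 gives $3\Rightarrow2$. The implication $2\Rightarrow1$ holds by definition, and Proposition 2 gives $1\Rightarrow4$.

For a matrix with $m\ge2$ rows, $\gamma_2$ is within a factor $O(\log m)$ of the largest discrepancy of a restriction to a set of columns [20]. Finite VC dimension gives $\log m=O(\log n)$, so conditions 4 and 5 are equivalent. ∎

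The new implication is $4\Rightarrow3$. The proof also shows that a class with subpolynomial optimal error has finite VC dimension. The explicit bounds and the algorithm of Theorem 2 therefore apply to every such class.

A decomposition is also a data structure. Store one counter for each row of $A$. An update changes at most $T$ counters, and a query combines at most $T$ of them. Keeping $T$ copies of each counter reduces all coefficients to $\pm1$, at the cost of $T^2$ counters per update. These are the oblivious data structures of Larsen [16], who proved that large discrepancy rules them out. Theorem 3 supplies the converse.

**Corollary 1 (Dynamic range counting).** *A class has subpolynomial discrepancy if and only if, on all domains of $n$ points, it has an oblivious counting data structure with coefficients in $\{0,\pm1\}$ whose updates and queries touch $n^{o(1)}$ counters.*

*Proof.* One direction is the construction above. For the other, such a data structure is a factorization showing that $\gamma_2=n^{o(1)}$. ∎

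### 6.3 Limits of the comparison

The matrix mechanism can lose a polynomial factor once the optimal error is itself polynomial. The following example is analyzed in Appendix C.

**Proposition 6 (A polynomial gap).** *Fix an integer $k\ge2$. For each prime $q\ge2k$ there is a predicate workload $W$ with $n=q^{2k}$ points, $m=q^2$ queries, and VC dimension bounded in terms of $k$, such that $\mathrm{Opt}(W)=O(q)$ but every strategy $A$ satisfies*
$$\frac1m\mathrm{TotalError}_A(W)\ge c_k\,q^{2-1/k}/\epsilon^2,$$
*where $c_k>0$ depends only on $k$.*

So Theorem 2 cannot be improved to a subpolynomial approximation ratio against $\mathrm{Opt}$.

The example also shows that the restriction to predicates is needed. Take $k=2$ and divide $W$ by $\sqrt q$. The optimal error becomes $O(1)$, while every strategy has error $\Omega(n^{1/8}/\epsilon^2)$.

## 7. Related Work

The matrix mechanism, and the question of when it matches general lower bounds, are due to Li et al. [18]. Hardt and Talwar [13] and Nikolov, Talwar and Zhang [22] obtain approximately optimal mechanisms using noise shaped by convex bodies or correlated Gaussian noise. Edmonds, Nikolov and Ullman [9] establish optimality results for Gaussian factorization mechanisms. These works do not produce strategies of small $L_1$ sensitivity.

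For independent Laplace noise, recent work treats particular workloads. Bhowmik and Hasan [5] show that the best error for prefix sums is $\Theta(\log^3n)$. Bulánek et al. [6] show that the same factorization cost gives space bounds for turnstile sketches.

General constructions for bounded VC dimension include spanning paths with low crossing number [7] and the packing decompositions of Muthukrishnan and Nikolov [21]. Lemma 1 is one step of such a decomposition. Their guarantees depend only on a shatter function, and are polynomial in $n$ once its exponent exceeds one. Theorem 1 depends on the norm of the actual workload.

Closest to Theorem 1 is the work on writing Boolean matrices of small norm as signed sums of *blocky* matrices, which are blow-ups of identity matrices. This line starts from a conjecture of Hambardzumyan, Hatami and Hatami [12]. Balla, Hambardzumyan and Tomon [3] find large monochromatic submatrices in such matrices. Goh and Hatami [11] obtain a sum of $2^{O(\gamma^7)}\log^2n$ blocky matrices, which is a decomposition in our sense. Beke et al. [4] remove the dependence on $n$.

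These bounds need no assumption on VC dimension, and they are better than ours for constant $\gamma$. They are exponential in a power of $\gamma$, however, and become trivial at $\gamma=\Theta(\log n)$, which is the norm of interval queries. For bounded VC dimension, Theorem 1 is subpolynomial throughout the range $\gamma=n^{o(1)}$.

The degree reduction in Proposition 5 is the linear-algebraic argument for the Sauer–Shelah lemma [23], and the ordering of the sets is standard chaining. We combine them to control the coefficients. Goaoc et al. [10] give inclusion–exclusion formulas of quasipolynomial size for general set systems. A quasipolynomial loss would not suffice for Theorem 3.

## 8. Conclusion

For classes of predicates, the matrix mechanism attains subpolynomial error whenever any private mechanism does. In every such case the queries decompose into a small number of counts with little overlap, as range queries do.

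Two questions remain open. The first is whether polylogarithmic optimal error gives polylogarithmic error for the matrix mechanism. The factor $\sqrt{\ln n}$ in our exponent arises in Proposition 4, while Lemma 4 loses only $(2\gamma)^{O(\log\log n)}$. The second is whether every individual 0/1 matrix of norm $n^{o(1)}$ has an $n^{o(1)}$-decomposition, with no bound on its VC dimension.

## Appendix A. The lower bound for arbitrary mechanisms

*Proof of Proposition 2.* Let $P,P'$ be the output distributions of a $(1,\frac12)$-private mechanism on neighboring databases. For any event $O$, add the inequalities $P(O)\le eP'(O)+\frac12$ and $P'(O^c)\le eP(O^c)+\frac12$. This gives
$$P'(O)+P(O^c)\ge\frac1{1+e}\ge\frac14.$$
So the measure $\min(P,P')$ has mass at least $\frac14$. For any statistic $\xi$ and reals $a,a'$, it follows that
$$\tfrac12\mathbb E_P(\xi-a)^2+\tfrac12\mathbb E_{P'}(\xi-a')^2\ge(a-a')^2/16.\tag5$$

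Take $u,v$ attaining (1), and let $\sigma_1\ge\dots\ge\sigma_r>0$ be the nonzero singular values of $\mathrm{diag}(u)W\mathrm{diag}(v)$. Choose columns $y_1,\dots,y_r$ of $\mathrm{diag}(u)W$ greedily, so that column $y_j$ has the largest distance $\rho_j$ from the span of its predecessors. Let $q_1,\dots,q_r$ be the resulting orthonormal Gram–Schmidt vectors.

The largest squared distance is at least the average with weights $v_y^2$. By the Eckart–Young theorem, $\rho_j^2\ge\sum_{i\ge j}\sigma_i^2$. Summing over $j$ and applying Cauchy–Schwarz gives
$$\sum_j\rho_j^2\ge\sum_i i\sigma_i^2\ge\frac{\gamma_2(W)^2}{1+\ln n}.$$

Let $\mathcal K$ have error at most $E$ in the sense of Definition 2.1. Draw $x$ uniformly from $\{0,1\}^n$ and put $\zeta=\mathrm{diag}(u)(\mathcal K(x)-Wx)$. Then $\mathbb E\|\zeta\|_2^2\le E$.

Changing $x_{y_j}$ changes $\langle q_j,\mathrm{diag}(u)Wx\rangle$ by $\rho_j$. Conditioning on the other coordinates and applying (5) gives $\mathbb E\langle q_j,\zeta\rangle^2\ge\rho_j^2/16$. Since the $q_j$ are orthonormal, $E\ge\sum_j\rho_j^2/16$. ∎

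## Appendix B. Localization to few columns

*Proof of Lemma 2.* We may assume $\|Z\|=1$. Choose nonnegative unit vectors $u,v$ with $Zv=u$ and $Z^tu=v$. Put $\rho=N^{c/2}$ and $\tau=1/(4\gamma)$.

If $\tau^{-2}>\sqrt\rho$, then $N<(4\gamma)^{8/c}$. Some single column has norm at least $N^{-1/2}$, which suffices. So assume $\tau^{-2}\le\sqrt\rho$.

*Removing extreme weights.* The set $H=\{y:v_y^2\ge\rho/N\}$ has at most $N^{1-c/2}$ elements. If $\|Z_H\|\ge\frac14$, take $B=H$. Otherwise let
$$J=\{y:1/(16N)\le v_y^2<\rho/N\}.$$
The part of $v$ outside $H\cup J$ has norm at most $\frac14$. Hence $u^tZ_Jv\ge\frac12$.

*Many large singular values.* Put $E=\mathrm{diag}(u)S_J\mathrm{diag}(v)$. By (1), $\|E\|_*\le\gamma$. The bound on the row sizes gives $\|E\|_F^2\le N^{1-c}\rho/N=1/\rho$.

Suppose exactly $j$ singular values of $Z_J$ are at least $\tau$. Then $Z_J$ is the sum of a matrix of Frobenius norm at most $\sqrt j$ and a matrix of operator norm at most $\tau$. Since $Z$ is supported on $S$,
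$$\tfrac12\le u^tZ_Jv=\langle Z_J,E\rangle\le\sqrt{j/\rho}+\tau\gamma.$$
Therefore $j\ge\rho/16$.

*Choosing a power.* Let $G$ be the principal submatrix of $Z^tZ$ on $J$, and put $t_i=\mathrm{trace}(G^i)$. Let $k=2r+1$ be the largest odd integer with $\tau^{-2k}\le\sqrt\rho$. For large $N$,
$$t_k\ge j\tau^{2k}\ge\sqrt\rho/16\ge1.$$
Maximality and $k+2\le3k$ give $\tau^{-6k}>N^{c/4}$. The sequence $t_i$ is log-convex and $t_0\le N$, so
$$t_k/t_{k-1}\ge(t_k/t_0)^{1/k}\ge N^{-1/k}\ge\tau^{24/c}.\tag6$$

*Truncation.* For $y\in J$, let $g_y$ be column $y$ of $G^r$, extended by zero outside $J$. These vectors are nonnegative, and
$$\sum_y\|g_y\|_2^2=t_{k-1},\qquad\sum_y\|Zg_y\|_2^2=t_k.$$
Since $Z^tZv=v$ and all entries are nonnegative, $G\,v|_J\le v|_J$ entrywise. Thus $\langle g_y,v\rangle\le v_y$.

Put $L=\sqrt\rho/64$, so that $L\le t_k/4$. Define
$$B_y=\{z\in J:g_y(z)\ge Lv_yv_z\}.$$
Then $\sum_{z\in B_y}v_z^2\le1/L$. For large $N$ this gives
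$$|B_y|\le16N/L=1024N^{1-c/4}\le N^{1-c/8}.$$
Outside $B_y$ we have
$$\sum_{z\notin B_y}g_y(z)^2\le Lv_y\langle g_y,v\rangle\le Lv_y^2.$$

Let $\theta=\max_y\|Z_{B_y}\|$. Split each $g_y$ into its parts inside and outside $B_y$. The triangle inequality gives
$$\sqrt{t_k}\le\theta\sqrt{t_{k-1}}+\sqrt L\le\theta\sqrt{t_{k-1}}+\tfrac12\sqrt{t_k}.$$
By (6), $\theta\ge\frac12\tau^{12/c}$. ∎

## Appendix C. A workload with a polynomial gap

*Proof of Proposition 6.* The points are the polynomials $p$ of degree less than $2k$ over $\mathbb F_q$. For each $(a,b)\in\mathbb F_q^2$ there is a predicate "$p(a)=b$".

Two distinct points lie together in fewer than $2k$ predicates. A shattered set of size $t\ge2$ therefore satisfies $2^{t-2}<2k$. Each column $w_p$ of $W$ has $q$ ones, so the $L_2$ sensitivity is $\sqrt q$. Adding Gaussian noise to each answer gives $\mathrm{Opt}(W)=O(q)$.

Scale a strategy $A$ so that $\Delta_A=1$, which does not change its error. Let $r_i$ be the columns of $WA^+$, and put $F=\sum_i\|r_i\|_2^2$. The total error is $2F/\epsilon^2$.

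Fewer than $m/4$ of the $r_i$ have squared norm above $4F/m$. Let $\Pi$ be the orthogonal projection onto the vectors $r$ that are orthogonal to all of these and satisfy $\sum_br(a,b)=0$ for every $a$. Its rank is at least $3m/4-q\ge m/2$.

Let $p$ be uniform and let $r$ lie in the range of $\Pi$. Then $\langle r,w_p\rangle=\sum_ar(a,p(a))$ is a sum of $2k$-wise independent variables with mean zero. Consequently
$$\mathbb E\langle r,w_p\rangle^2=\|r\|_2^2/q,\qquad\mathbb E\langle r,w_p\rangle^{2k}\le C_k\|r\|_2^{2k}/q.$$
For the second bound, expand the power and group the terms according to which of the $2k$ indices coincide. Patterns with an unrepeated index contribute zero. In the other patterns, each group of $t\ge2$ equal indices contributes a factor of at most $\sum_a\mathbb E|r(a,p(a))|^t\le\|r\|_2^t/q$.

The first identity gives $\mathbb E\|\Pi w_p\|_2^2\ge q/2$. Since $w_p=\sum_iA_{ip}r_i$ and $\sum_i|A_{ip}|\le1$,
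$$\|\Pi w_p\|_2^2\le\max_i|\langle\Pi r_i,w_p\rangle|.$$
Raise this to the power $2k$, take expectations, and apply Jensen's inequality:
$$(q/2)^{2k}\le\frac{C_k}q\sum_i\|\Pi r_i\|_2^{2k}\le\frac{C_k}q\Big(\frac{4F}m\Big)^{k-1}F=4^{k-1}C_k\,q\Big(\frac Fm\Big)^k.$$
Hence $F/m\ge c_kq^{2-1/k}$. ∎

## Appendix D. Running time

Fix $d$ and remove repeated rows. By (V1) and (V2), every family in the construction has $n^{O(1)}$ members. A semidefinite program estimates $\gamma_2(W)$ within a factor of two [20], which is enough to set the parameters. The coarsening in Lemma 1 is greedy.

Lemmas 2 and 3 are needed only in the analysis. To find a rectangle in Lemma 4, compute for every member $S$ a nonnegative pair of unit vectors attaining at least $0.99\|Z_S\|$, with the column vector supported in $S$. Try every threshold, and keep the rectangle with the largest ratio $\lambda(\mathcal A\times B)/(\omega(\mathcal A)+\omega(B))$. The slack between the constants 9 and 10 absorbs the approximation. Each step covers a new incidence, so there are polynomially many steps.

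The recursion in Proposition 5 makes at most $P^\beta$ calls, by the same inequality that bounds the weight.

The main recursion is entered only if $\Lambda<\ln n$. At depth $i$ its domains have at most $n^{(1-c)^i}$ points, so the depth is $O(\log\log n)$. The subproblems of a domain of size $N$ have total size at most $(K+1)N$. Multiplying these factors bounds the total size at any depth by $n\exp(O(\sqrt{\Lambda\ln n}))=n^{O(1)}$. The whole construction therefore runs in polynomial time.
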